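# On the Price of Triangularity in Certified Structured Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A risk certificate for structured prediction improves with the size $d$ of an example if a change of one variable can be absorbed by changing few others. Boll and Schnörr measure this through the coupling induced by a Knothe–Rosenblatt (KR) rearrangement. We determine how much that choice can cost. Among distributions for which $K$ changes always suffice, the best sequential coupling in the best variable order needs $d^{1-\Theta(1/K)}$ changes in the worst case. One distribution attains the lower bound simultaneously for all orders, all autoregressive samplers and all bad sets of any prescribed probability below one. Thus there are data which generalize at rate $(md)^{-1/2}$ from $m$ examples, although the gap in every triangular certificate is of order at least $d^{1/2-\varepsilon}m^{-1/2}$. If a single influence matrix is valid under all conditionings, the loss becomes dimension-free: on the unit cube, a greedy order bounds the row sums of the KR matrix by $e^K$, and this constant is optimal.

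## 1. Introduction

### 1.1. Overview

In *structured prediction*, one training example consists of many dependent parts. A segmented image with $d$ pixels carries $d$ labels, and one would like a risk bound to count these labels and not only the number $m$ of images. London, Huang and Getoor [LHG16] proved PAC-Bayesian bounds of this kind.

Such bounds rest on the martingale method. Reveal the variables in some order, alter one of them, and couple the two resulting laws of the unrevealed variables. A *dependency matrix* records how far each later variable moves. If its row sums are bounded, stable predictors generalize at rate $(md)^{-1/2}$.

Any coupling may be used, and the difficulty is to find a good one. Boll and Schnörr [BS23] obtain a coupling from a generative model. They represent the data by a KR rearrangement and run it twice with the same noise. They also allow a *bad set* of strongly dependent examples to be discarded.

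Every absolutely continuous distribution has a KR rearrangement, so it may seem that little is lost. Moreover, an unfavourable matrix suggests three remedies: reorder the variables, use another triangular generator, or enlarge the bad set. We show that all three together can fail almost completely, even if bounded dependency matrices exist in every order.

### 1.2. Related Work

The use of couplings for concentration goes back to Marton [Mar96]. We use the matrix formulation of [CCKR07, KoR17], on which [BS23] builds. These works give upper bounds in terms of a chosen coupling. Young [You26] proves a minimax lower bound for learning from spatially dependent data. It concerns data that carry little information, whereas our examples generalize at the independent rate and only the certificate fails.

The KR coupling is *bicausal* in the sense of adapted optimal transport [BBLZ17]. For a given pair of laws and a given time order, it is well known that bicausal couplings can cost much more than optimal ones. For total variation, the sharp factor is linear in the horizon [AHP25]. Such comparisons do not answer our question. We need one law whose conditionals can *all* be coupled cheaply, and whose bicausal couplings remain expensive under *every* reordering and bad set. We know of no earlier example with these properties. A computational limitation of fixed-order sampling appears in [ABL+26]. Our result places no restriction on computation.

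Our stability assumption is an entrywise form of *coupling independence* [CZ23, CF24]. Several of our tools are standard. Step-by-step optimal coupling is used in [Mar96, DGW04]. Averaging influences over a random order is familiar from [ALO20, CFG+24], and Theorem 10 is a short application of that idea. Lemma 12 is the usual random construction of unbalanced expanders, see [HLW06].

### 1.3. Contribution, Organization

- We construct distributions whose dependency matrices have row sums at most $K+1$ in every order, while every sequential coupling has row sums at least $d^{1-700/K}$ in half of the rows. This holds for all orders and bad sets (Theorem 9).
- We show that mean row sum $3d^{1-1/(K+1)}$ is always attainable, so the exponent $1-\Theta(1/K)$ is correct (Theorem 10).
- Under a stronger, uniform stability assumption, we give an explicit order for which the KR certificate attains the independent rate. We also determine the optimal bound $e^K$ on its row sums (Theorem 11).

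**Organization.** Sections 2 and 3 describe dependency matrices and triangular couplings. Section 4 contains the main result and Section 5 treats uniform stability. Limitations and conclusions follow in Sections 6 and 7. Longer proofs are in the appendices.

**Basic Notation.** Elements of $[d]=\{1,\dots,d\}$ are called *sites*. The space $(\mathcal Z,\rho)$ is compact with diameter at most one, and $\nu$ is a reference probability measure of full support on it. An *order* $\prec$ is any linear order of the sites. We write $z^S$, $z^{\prec i}$, $z^{\preceq i}$ for subvectors, $\mu(dz^T\mid z^S)$ for conditional laws, and $\mu|\mathcal B^c$ for $\mu$ conditioned on the complement of a measurable set $\mathcal B$. The all-ones vector is $\mathbf 1$.

## 2. Couplings and Generalization

Fix a law $\mu$ on $\mathcal Z^d$ and an order $\prec$.

**Definition 1 (Dependency matrix).** A *branching at $i$* is a random pair $(Z,Z')$ generated as follows. A common prefix $Z^{\prec i}=Z'^{\prec i}$ is drawn from $\mu$. Then $Z_i,Z_i'$ are drawn independently from $\mu(dz_i\mid Z^{\prec i})$. Finally, the suffixes are drawn from some coupling of $\mu(dz^{\succ i}\mid Z^{\preceq i})$ and $\mu(dz^{\succ i}\mid Z'^{\preceq i})$.

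A nonnegative matrix $\Gamma$ is a *dependency matrix* if every $i$ has a branching with
$$\mathbb E\big[\rho(Z_j,Z'_j)\mid Z^{\preceq i},Z_i'\big]\le\Gamma_{ij}\quad\text{almost surely, for all }j. \tag{1}$$

**Lemma 2 (Moment-generating function bound, cf. [CCKR07, KoR17]).** *If $\Gamma$ is a dependency matrix and*
$$|f(z)-f(z')|\le\sum_j\delta_j\,\rho(z_j,z_j') \tag{2}$$
*for all $z,z'$, then $\mathbb E_\mu e^{\lambda(f-\mathbb E_\mu f)}\le e^{\lambda^2\|\Gamma\delta\|_2^2/8}$ for all $\lambda\in\mathbb R$.*

*Proof.* Given $Z^{\prec i}$, two independent copies of $\mathbb E[f\mid Z^{\preceq i}]$ differ by at most $(\Gamma\delta)_i$, by (1) and (2). So the martingale increment at $i$ conditionally lies in an interval of that length. Apply Hoeffding's lemma to each increment. ∎

Suppose the losses of all hypotheses take values in $[0,1]$ and satisfy (2). Let $\mu(\mathcal B)\le\xi$, let $\Gamma$ be a dependency matrix of $\mu|\mathcal B^c$, and draw $m$ examples from $\mu|\mathcal B^c$. Fix a prior $\pi$ and $\lambda>0$. The standard PAC-Bayesian argument then bounds the risk $\mathcal R$ by the empirical risk $\mathcal R_m$. With probability at least $1-\eta$, all posteriors $\zeta$ satisfy
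$$\mathcal R(\zeta)\le\mathcal R_m(\zeta)+\frac{\lambda\|\Gamma\delta\|_2^2}{8m}+\frac{\mathrm{KL}[\zeta:\pi]+\log(1/\eta)}{\lambda}+\xi. \tag{3}$$
After tuning $\lambda$, the two middle terms are proportional to $\|\Gamma\delta\|_2/\sqrt m$.

For an averaged pointwise loss and a stable predictor, the natural scale is $\delta=\mathbf 1/d$. Then
$$\|\Gamma\delta\|_2=\frac{r(\Gamma)}{\sqrt d},\qquad r(\Gamma):=\Big(\frac1d\sum_i(\Gamma\mathbf 1)_i^2\Big)^{1/2}. \tag{4}$$
The certificate therefore improves with $d$ only if the root mean square row sum $r(\Gamma)$ is $o(\sqrt d)$.

**Definition 3 (Stability).** Let $\mu$ have a positive continuous density with respect to $\nu^d$. It is *$K$-stable* if for all $i\in S\subseteq[d]$ there are numbers $a^S_{ij}\ge0$, $j\notin S$, with $\sum_{j\notin S}a^S_{ij}\le K$ and the following property. Whenever $z,z'\in\mathcal Z^S$ differ only at $i$, the two conditional laws of the remaining sites have a coupling $(W,W')$ with
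$$\mathbb E\,\rho(W_j,W_j')\le a^S_{ij}\,\rho(z_i,z_i')\qquad\text{for all }j\notin S.$$

By compactness and continuity, these couplings can be selected measurably. Taking $S=\{l:l\preceq i\}$ shows that a $K$-stable law has a dependency matrix with row sums at most $K+1$ in *every* order. Hence (3) gives the rate $(K+1)/\sqrt{md}$ without any bad set.

## 3. Triangular Transport and Sequential Couplings

**Definition 4 (Sequential coupling).** A branching at $i$ is *sequential* if, for each $j\succ i$ and conditionally on $(Z^{\prec j},Z'^{\prec j})$, the variables $Z_j$ and $Z_j'$ have laws $\mu(dz_j\mid Z^{\prec j})$ and $\mu(dz_j\mid Z'^{\prec j})$. A dependency matrix is *sequential* if (1) holds with sequential branchings.

An *autoregressive sampler* generates $\mu$ by $Z_j=Q_j(Z^{\prec j},U_j)$, where the noise variables $U_j$ are independent and take values in arbitrary spaces. This includes all invertible triangular transports of a product measure. The KR rearrangement is the case where $Q_j$ is the conditional quantile function.

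**Lemma 5 (Shared noise is sequential).** *Run an autoregressive sampler twice with the same noise, except for two independent copies of $U_i$. The outputs form a sequential branching at $i$.*

*Proof.* The prefixes agree, and $Z_i,Z_i'$ are conditionally independent. For $j\succ i$, the variable $U_j$ is independent of both histories, so each output at $j$ has the required conditional law. ∎

The certificate of [BS23, Proposition 6 and Theorem 7] uses this branching for the KR rearrangement of $\mu|\mathcal B^c$. It assumes
$$\mathbb E\big[\rho(Z_j,Z'_j)\mid Z^{\preceq i},Z_i'\big]\le D_{ij}\,\rho(Z_i,Z_i'), \tag{5}$$
where $D$ is nonnegative and triangular with unit diagonal. We call $D$ a *KR matrix* if (5) holds almost surely for all $i,j$. Since $\rho\le1$, every KR matrix is a sequential dependency matrix.

Our formulation departs from the statement in [BS23] in two places. Both changes are needed for the certificate to be valid.

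1. There, the dependency matrix is $D/d$. For the uniform law on $[0,1]^d$ and $f(z)=\sum_jz_j$, this would bound the variance $d/12$ by $1/(4d)$. We drop the factor $1/d$.
2. There, (5) is required only for two values of $z_i$ that have a common continuation in $\mathcal B^c$. For the uniform law on $\mathcal B^c=[0,\frac13]^d\cup[\frac23,1]^d$, this would permit $D=\mathrm{Id}$, although $\frac1d\sum_jz_j$ has variance at least $1/9$. We require (5) for almost every pair of values.

## 4. The Price of Triangularity

The lower bound combines two ingredients.

1. A construction which turns a hypergraph into a distribution, so that the costs of unrestricted and sequential couplings are controlled by two combinatorial quantities (Proposition 7).
2. A hypergraph for which these quantities are far apart in every order (Proposition 8).

**Definition 6 (Repair number and closure).** Let $\mathcal C$ be a family of subsets of $[d]$, called *edges*, each with at least two sites.

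The *repair number* $\tau(\mathcal C)$ is the least $\tau$ with the following property. For all $i\in S\subseteq[d]$, some $J\subseteq[d]\setminus S$ with $|J|\le\tau$ meets every edge that contains $i$ and is not contained in $S$.

Given an order, write $i\to j$ if $i\ne j$ and some edge contains $i$ and has $j$ as its last site. The *closure* $\operatorname{cl}(i)$ consists of $i$ and all sites reachable from it along arrows.

Think of each edge as a generic constraint on its sites. Altering site $i$ breaks all constraints that contain it. An unrestricted coupling repairs them by resampling $J$ given all other sites. A sequential coupling must repair each constraint at its last site, and each such repair breaks further constraints.

To make this precise, let
$$\mathcal Z_M=\bigcup_{a=1}^M[2a,2a+1],\qquad\rho(x,y)=\min\{1,|x-y|\},$$
with normalized Lebesgue measure $\nu$. We call the $M$ intervals *cells*. Points in different cells have distance one. The space is ordered and $\nu$ has no atoms, as KR rearrangement requires.

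**Proposition 7 (Realizing a hypergraph).** *For every $\mathcal C$ and $\xi\in[0,1)$ there are $M$ and a $(\tau(\mathcal C)+1)$-stable law $\mu$ on $\mathcal Z_M^d$ with the following property. For every order and every $\mathcal B$ with $\mu(\mathcal B)\le\xi$, each sequential dependency matrix of $\mu|\mathcal B^c$ satisfies*
$$\Gamma_{ij}\ge\tfrac12\qquad\text{whenever }j\in\operatorname{cl}(i).$$

**Proposition 8 (Small repairs and large closures).** *For all integers $k\ge3$ and $d\ge(16k)^{4k}$ there is a family $\mathcal C$ with $\tau(\mathcal C)\le256k$ such that, in every order, at least $d/2$ sites satisfy*
$$|\operatorname{cl}(i)|>10^{-5}\,d^{1-2/k}.$$

Both proofs are in Appendix A. In the second, the edges are intervals with a few holes inside the blocks of $64$ random partitions. A few nearby sites meet all edges through $i$, which bounds the repair number. Whatever the order, we construct a random walk along arrows that usually survives for about $\frac12\log_2d$ steps. Expansion of the partitions prevents it from spending that long in a small set.

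We can now state the main result.

**Theorem 9 (Lower bound for all triangular certificates).** *Let $K\ge1000$, let $d$ be sufficiently large in terms of $K$, and let $\xi\in[0,1)$. There are $M$ and a $K$-stable law $\mu$ on $\mathcal Z_M^d$ with the following property.*

*For every order, every $\mathcal B$ with $\mu(\mathcal B)\le\xi$, and every sequential dependency matrix $\Gamma$ of $\mu|\mathcal B^c$, at least half of the row sums of $\Gamma$ exceed $2d^{1-700/K}$. In particular,*
$$r(\Gamma)\ge d^{1-700/K}.$$

*Proof.* Put $k=\lfloor(K-1)/256\rfloor$. Then $k\ge3$ and $k\ge(K-257)/256\ge K/345$. Apply Proposition 7 to the family from Proposition 8. The resulting law is $K$-stable because $256k+1\le K$. At least half of the row sums exceed $\frac12\cdot10^{-5}d^{1-690/K}$, which is at least $2d^{1-700/K}$ for large $d$. ∎

Given $\varepsilon\in(0,\frac12)$, take $K=700/\varepsilon$. By (3) and (4), these data generalize at rate $(K+1)/\sqrt{md}$. For the same $\delta=\mathbf 1/d$, every certificate obtained from a triangular transport has a gap of order at least $d^{1/2-\varepsilon}/\sqrt m$. This is worse than the bound $1/\sqrt m$ obtained by ignoring the structure. Since $\xi$ may be arbitrarily close to one, discarding nearly all data does not help.

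The dependence of the exponent on $K$ is optimal up to the numerical constant.

**Theorem 10 (Matching upper bound).** *Every $K$-stable law has an order and a sequential dependency matrix $\Gamma$ with*
$$\frac1d\sum_{i,j}\Gamma_{ij}\le3\,d^{1-1/(K+1)}\qquad\text{and}\qquad r(\Gamma)\le\sqrt3\,d^{1-1/(2K+2)}.$$

The proof, given in Appendix A, uses a random order and couples optimally at each step.

## 5. Choosing the Order under Uniform Stability

In the preceding construction, the sites that absorb a change depend on the set $S$ of revealed sites. This feature is essential. Call $\mu$ *uniformly $K$-stable* if Definition 3 holds with numbers $a^S_{ij}=a_{ij}$ that do not depend on $S$. In particular, $\sum_{j\ne i}a_{ij}\le K$.

**Theorem 11 (Optimal dimension-free bound).** *Let $\mathcal Z=[0,1]$ with Lebesgue measure and $\rho(x,y)=|x-y|$.*

*(a) If $\mu$ is uniformly $K$-stable and $\delta\in\mathbb R^d_{\ge0}$, then in some order $\mu$ has a KR matrix with $D\delta\le e^K\delta$ entrywise.*

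*(b) For all $K,\eta>0$ and $d\ge2$ there is a uniformly $K$-stable law, with density within $\eta$ of one, such that in every order each of its KR matrices satisfies*
$$(D\mathbf 1)_i\ge(1+K/d)^{|\{j:\,j\succ i\}|}-\eta\qquad\text{for all }i.$$

The order in (a) is built from the last position to the first. Start with $x=\delta$. Repeatedly place an unplaced site $j$ with the smallest $x_j$ in the last free position, and add $a_{ij}x_j$ to $x_i$ for every unplaced $i$. This takes $O(d^2)$ operations and needs no smallness assumption on $K$.

Letting $d\to\infty$ in (b) shows that the constant $e^K$ cannot be lowered. For the norm in (4), the same example gives $r(D)^2\ge(e^{2K}-1)/(2K)-o(1)$ as $d\to\infty$ and $\eta\to0$. Unrestricted couplings give row sums at most $K+1$, so the price of the KR coupling is exponential in $K$ even for nearly uniform densities. The proof is in Appendix A.

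## 6. Limitations

Theorem 9 concerns dependency matrices. It limits the certificate (3) for oscillations of order $1/d$ and is not a lower bound on the true generalization gap. As in [BS23], the order is fixed before an example is drawn. We do not treat generators that are not triangular.

The construction uses interactions of high order and a number of cells that grows rapidly with $d$. We do not know whether Theorem 9 holds for binary labels, or on $[0,1]$ with the Euclidean metric. The constant $700$ is not optimized. Theorem 11(b) is proved without a bad set. It is exact for the largest row sum, and for $r(D)$ it leaves a factor of at most $\sqrt{2K+1}$.

## 7. Conclusion

A triangular transport can represent a distribution exactly and still overstate its dependence by a factor $d^{1-\varepsilon}$. No order, autoregressive sampler or bad set avoids this in general. Uniform stability restores the independent rate, at a cost exponential in $K$. A certificate of the form (3) that covers all stable distributions must use couplings that are not sequential.

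## Appendix A. Full Proofs

### Proof of Proposition 7

Put $\beta=1-\xi$ and
$$\gamma=\min\Big\{\frac1{4d^2},\ \frac{\beta}{12|\mathcal C|+4}\Big\}.$$
Note that $e^{2d\gamma}\le2$.

**Construction.** For each edge $C$, choose a table $b_C:[M]^C\to\{0,1\}$. All entries of all tables are independent and equal to one with probability $\gamma$. Regard $b_C$ as a function of $z^C$ through the cells of its arguments, and set
$$\phi_C=\gamma+\frac{1-\gamma}{\gamma}\,b_C .$$
Each value of $\phi_C$ lies in $[\gamma,1/\gamma]$ and has mean one.

We claim that for large $M$ the tables can be chosen with two properties. First, for every site $j$, every family $\mathcal F$ of edges containing $j$, and every $z$,
$$e^{-\gamma}\le\int\prod_{F\in\mathcal F}\phi_F(z)\,\nu(dz_j)\le e^{\gamma}. \tag{6}$$
Second, if in addition $C$ is an edge containing $j$, and $w\in\mathcal Z_M^{C\setminus\{j\}}$ differs from $z^{C\setminus\{j\}}$ in the cell of at least one site, then
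$$\int b_C(w,z_j)\prod_{F\in\mathcal F}\phi_F(z)\,\nu(dz_j)\le2\gamma. \tag{7}$$

Each integral is an average of $M$ independent terms in $[0,\gamma^{-|\mathcal C|}]$, one for each cell of $z_j$. The factors within a term use distinct table entries, so the means are $1$ in (6) and $\gamma$ in (7). By Hoeffding's inequality, each condition fails with probability exponentially small in $M$. There are $O(M^{2d})$ conditions for fixed $d$ and $\mathcal C$, which proves the claim.

Fix such tables with $M\ge\gamma^{-|\mathcal C|-1}$. Write $\Phi_S=\prod_{C\subseteq S}\phi_C$, and let $\mu$ have density proportional to $\Phi_{[d]}$. This density is positive and continuous on $\mathcal Z_M^d$. Integrating out one site at a time with (6) gives
$$e^{-d\gamma}\Phi_S\le\int\Phi_{[d]}\,d\nu^{[d]\setminus S}\le e^{d\gamma}\Phi_S .$$
Hence, for disjoint $S$ and $T$,
$$e^{-2d\gamma}\,\frac{\Phi_{S\cup T}}{\Phi_S}\le\frac{\mu(dz^T\mid z^S)}{\nu^T(dz^T)}\le e^{2d\gamma}\,\frac{\Phi_{S\cup T}}{\Phi_S}. \tag{8}$$
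On the event $b_C=0$ we have $\phi_C=\gamma$. The same integration with this factor omitted gives
$$\mu(b_C=0)\le\gamma e^{2d\gamma}\le2\gamma. \tag{9}$$

**Stability.** Let $i\in S$, choose $J$ as in Definition 6, and put $T=[d]\setminus(S\cup J)$. The ratio $\Phi_{S\cup T}/\Phi_S$ is a product over edges that avoid $J$ and are not contained in $S$. None of them contains $i$.

Let $z,z'\in\mathcal Z_M^S$ differ only at $i$. If $z_i,z_i'$ lie in one cell, the conditional laws coincide and we use the identity coupling. Otherwise $\rho(z_i,z'_i)=1$. By (8), the two conditional laws on $T$ then have total variation distance at most $1-e^{-4d\gamma}\le4d\gamma$. Couple them maximally, and extend each copy to $J$ by its conditional law.

Thus we may take $a_{ij}^S=1$ on $J$ and $a^S_{ij}=4d\gamma$ on $T$. These numbers sum to at most $\tau(\mathcal C)+1$.

**The effect of a bad set.** Fix an order and a bad set, and write $\tilde\mu=\mu|\mathcal B^c$. Then $\tilde\mu\le\mu/\beta$.

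Let $Z'\sim\tilde\mu$. Suppose $Z'^{\prec j}$ is measurable with respect to a $\sigma$-field $\mathcal G$, and that $Z_j'$ has law $\tilde\mu(dz_j\mid Z'^{\prec j})$ given $\mathcal G$. For any $\mathcal G$-measurable union of cells $Y$,
$$\mu(z_j\in Y\mid Z'^{\prec j})\le\alpha\ \text{ a.s.}\quad\Longrightarrow\quad\mathbb P(Z_j'\in Y)\le\alpha/\beta. \tag{10}$$
Indeed, let $\Lambda$ be the density of the marginal $\tilde\mu^{\prec j}$ with respect to $\mu^{\prec j}$. Then
$$\Lambda(z^{\prec j})\,\tilde\mu(dz_j\mid z^{\prec j})\le\beta^{-1}\mu(dz_j\mid z^{\prec j})$$
for almost every prefix. Hence the probability in (10) is at most $(\alpha/\beta)\,\mathbb E[1/\Lambda(Z'^{\prec j})]\le\alpha/\beta$.

**Propagation.** Let $(Z,Z')$ be a sequential branching of $\tilde\mu$ at $i$. Both vectors have law $\tilde\mu$. Call a site $l$ *split* if $Z_l$ and $Z_l'$ lie in different cells. Consider three kinds of failure.

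1. *Site $i$ is not split.* By (8), every cell has conditional $\mu$-probability at most $2\gamma^{-|\mathcal C|}/M\le2\gamma$. Apply (10) at $i$, with $\mathcal G=\sigma(Z^{\preceq i})$ and $Y$ the cell of $Z_i$. This failure has probability at most $2\gamma/\beta$.

2. *An edge $C$ has $b_C(Z^C)=0$.* By (9), this has probability at most $2\gamma/\beta$ for each edge.

3. *An edge $C$ with last site $j\succ i$ has a split site in $C\setminus\{j\}$, and $b_C(Z^{C\setminus\{j\}},Z_j')=1$.* Take $\mathcal G=\sigma(Z^{\prec j},Z'^{\prec j})$, which is permitted in (10) because the branching is sequential. Let $Y=\{y:b_C(Z^{C\setminus\{j\}},y)=1\}$ if $C\setminus\{j\}$ has a split site, and $Y=\emptyset$ otherwise. By (7) and (8), $\mu(z_j\in Y\mid Z'^{\prec j})\le4\gamma$. So this failure has probability at most $4\gamma/\beta$ for each edge.

The total failure probability is at most $(6|\mathcal C|+2)\gamma/\beta\le\frac12$.

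Suppose no failure occurs. Then $i$ is split. If $l$ is split and $l\to j$ through an edge $C$, then $j\succ l\succeq i$ and
$$b_C(Z^{C\setminus\{j\}},Z_j)=1,\qquad b_C(Z^{C\setminus\{j\}},Z'_j)=0 .$$
So $j$ is split as well. By induction, all of $\operatorname{cl}(i)$ is split. Taking expectations in (1) gives $\Gamma_{ij}\ge\frac12$ for $j\in\operatorname{cl}(i)$. ∎

### Proof of Proposition 8

Put
$$n=64,\qquad N=\lceil d^{1-1/k}\rceil,\qquad x_0=10^{-5}N^2/d\ \ge\ 10^{-5}d^{1-2/k}.$$
Take the $n$ partitions from Lemma 12. An *interval* of a block is a set of consecutive sites of that block in the natural order of $[d]$, which is unrelated to $\prec$. Let $\mathcal C$ consist of all sets of at least two sites obtained from an interval of a block by deleting at most $2k-1$ sites.

**Repair number.** Let $i\in S$. In each of the $n$ blocks containing $i$, and on each side of $i$, take the $2k$ sites outside $S$ nearest to $i$, or all of them if there are fewer. Their union $J$ has at most $4kn=256k$ sites.

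Suppose an edge $C$ contains $i$ and some $j\notin S$. If $j\notin J$, the interval defining $C$ contains $2k$ sites of $J$ between $i$ and $j$, and these cannot all be deleted. In either case $C$ meets $J$.

**A walk along arrows.** Fix any order $\prec$. For $t\in[n]$, let $P_t$ be the block-diagonal matrix obtained by applying Lemma 13 to every block of partition $t$. Put $P=\frac1n\sum_tP_t$.

The matrix $P$ is nonnegative and supported on arrows. Its row sums are at most one, and its column sums are at most $1+1/k$. Each block contributes one zero row to its $P_t$, so $w=\mathbf 1-P\mathbf 1\ge0$ satisfies $\|w\|_1\le N$.

Let $\ell=\lceil\frac12\log_2d\rceil+1\le\frac34\log d+2$. Since $\mathbf 1-P^\ell\mathbf 1=\sum_{u=0}^{\ell-1}P^uw$,
$$\|\mathbf 1-P^\ell\mathbf 1\|_1\le N\sum_{u=0}^{\ell-1}(1+1/k)^u\le Nke^{\ell/k}\le4k\,d^{1-1/(4k)}\le\frac d4 .$$
Here we used $N\le2d^{1-1/k}$, $e^{2/k}\le2$ and $d\ge(16k)^{4k}$. Consequently,
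$$(P^\ell\mathbf 1)_i>\tfrac12\quad\text{for at least }d/2\text{ sites }i. \tag{11}$$

**The walk leaves small sets.** Let $|X|\le x_0$, and let $\Pi$ be the coordinate projection onto $X$. We show that the Euclidean operator norm satisfies
$$\|\Pi P\Pi\|\le\tfrac12. \tag{12}$$

Every $X'\subseteq X$ meets at least $(n-2)|X'|$ blocks. By Hall's theorem, applied to $n-2$ copies of each site, we can let each site of $X$ *own* $n-2$ of its $n$ blocks so that no block has two owners. Let $O_t$ project onto the sites of $X$ that own their block in partition $t$, and put $\Pi_t=\Pi-O_t$. Then $\sum_t\Pi_t=2\Pi$.

The matrix $P_t$ is block-diagonal with zero diagonal, so $O_tP_tO_t=0$. Therefore
$$\Pi P_t\Pi=\Pi_tP_t\Pi+O_tP_t\Pi_t.$$
The bounds on the row and column sums give $\|P_t\|\le\sqrt2$. For a unit vector $f$, Cauchy–Schwarz gives $\sum_t\|\Pi_tf\|_2\le\sqrt{2n}$. Thus, for unit vectors $f,g$,
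$$|\langle g,\Pi P\Pi f\rangle|\le\frac{\sqrt2}n\sum_t\big(\|\Pi_tg\|_2+\|\Pi_tf\|_2\big)\le\frac4{\sqrt n}=\frac12,$$
which is (12).

**Closures are large.** Suppose $X=\operatorname{cl}(i)$ has at most $x_0$ sites. No arrow leaves $X$, so (12) yields
$$(P^\ell\mathbf 1)_i=\big((\Pi P\Pi)^\ell\mathbf 1\big)_i\le2^{-\ell}\sqrt d\le\tfrac12.$$
Hence every site in (11) has $|\operatorname{cl}(i)|>x_0$. ∎

### Proof of Theorem 10

For a given order, let $A$ and $R$ be as in Lemma 14. Since $\rho\le1$, the entries $\Gamma_{ij}=\min\{1,R_{ij}\}$ form a sequential dependency matrix. The column sums $c_j=\sum_iR_{ij}$ satisfy
$$c_j=1+\sum_{l\prec j}c_lA_{lj},$$
so $c_j$ depends only on the order up to $j$.

Choose the order uniformly at random, one site at a time. Let $S$ be the set of the first $t$ sites and put $s_t=\sum_{j\in S}c_j$. Conditionally on the first $t$ choices, the mean of $s_{t+1}$ is
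$$s_t+1+\frac1{d-t}\sum_{l\in S}c_l\sum_{j\notin S}a^S_{lj}\le1+\Big(1+\frac K{d-t}\Big)s_t .$$
For $1\le v\le d$, it follows that
$$\mathbb E\,s_{d-v}\le d\prod_{u=v+1}^d(1+K/u)\le d\,(d/v)^K.$$
The last $v$ columns of $\Gamma$ contribute at most $dv$. With $v=\lceil d^{K/(K+1)}\rceil$, some order therefore has $\sum_{i,j}\Gamma_{ij}\le3d^{2-1/(K+1)}$. Every row sum is at most $d$, so $r(\Gamma)^2\le\sum_{i,j}\Gamma_{ij}$. ∎

### Proof of Theorem 11

**(a)** Use the order described in Section 5. The quantile coupling is optimal for the cost $|x-y|$, so Lemma 14 shows that $D=(\mathrm{Id}-A)^{-1}$ is a KR matrix. The final vector $x$ of the greedy procedure satisfies $x_i=\delta_i+\sum_{j\succ i}a_{ij}x_j$. Hence $x=D\delta$.

When $j$ is placed, $x_j\le x_i$ for every unplaced $i$. The update thus multiplies $x_i$ by at most $1+a_{ij}$, and
$$(D\delta)_i\le\delta_i\prod_{j\succ i}(1+a_{ij})\le e^K\delta_i .$$

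**(b)** Put $a=K/d$. Let $g$ be a $1$-periodic triangular wave with mean zero and slopes $\pm1$. Let $h_1,\dots,h_d\ge0$ be smooth functions of integral one with disjoint compact supports in $(0,1)$. For a large integer $\omega$, define
$$p_S(z^S)=1+\frac a\omega\sum_{l,j\in S,\ l\ne j}g(\omega z_l)\,h_l'(z_j),$$
and let $\mu$ have density $p_{[d]}$. Each summand integrates to zero in either of its variables, so $p_S$ is the marginal density on $S$.

All $O$-terms below are uniform in the variables and the order, with constants independent of $\omega$. For disjoint $S,T$ and $i\in S$, the conditional density $q=p_{S\cup T}/p_S$ satisfies
$$q=1+O(\omega^{-1}),\qquad\partial_iq=a\,g'(\omega z_i)\sum_{j\in T}h_i'(z_j)+O(\omega^{-1}), \tag{13}$$
away from the finitely many kinks of $g(\omega\,\cdot)$.

*Stability.* Let $T=[d]\setminus S$, and let $f$ on $[0,1]^T$ satisfy (2). Subtracting a constant, assume $|f|\le\|\delta\|_1$. Integration by parts gives $|\int f\,h_i'(z_j)\,dz^T|\le\delta_j$. So for large $\omega$,
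$$\Big|\int f\,\partial_iq\,dz^T\Big|\le\big(a+O(\omega^{-1})\big)\|\delta\|_1\le\frac K{d-1}\|\delta\|_1 .$$
Integrate from $z_i$ to $z_i'$ and apply Kantorovich–Rubinstein duality. For every probability vector $\delta$ on $T$, this gives a coupling of the two conditional laws with
$$\sum_j\delta_j\,\mathbb E|W_j-W_j'|\le\frac K{d-1}|z_i-z_i'|.$$
The set of couplings is compact and convex, so by the minimax theorem one coupling works for all $\delta$. Thus $\mu$ is uniformly $K$-stable with $a_{ij}=K/(d-1)$.

*The KR matrix.* Fix an order, and let $Q_j(z^{\prec j},u)$ be the conditional quantile functions. Integrate (13) with $T=\{j\}$ to obtain the conditional distribution function. The implicit function theorem then gives, for $l\prec j$ and away from kinks,
$$Q_j=u+O(\omega^{-1}),\qquad\partial_lQ_j=-a\,g'(\omega z_l)\,h_l(u)+O(\omega^{-1}).$$

Fix a prefix $z^{\preceq i}$ with no coordinate at a kink, and generate the later sites from independent uniform variables $U_j$. Almost surely they avoid the kinks too. Put $v_j=\partial Z_j/\partial z_i$, so that $v_i=1$. By the chain rule, all $v_j$ are $O(1)$ and
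$$|v_j|=a\sum_{i\preceq l\prec j}h_l(U_j)\,|v_l|+O(\omega^{-1}),\qquad j\succ i .$$
No cancellation occurs because at most one $h_l(U_j)$ is nonzero.

The variable $U_j$ is independent of the earlier $v_l$, and $\mathbb E\,h_l(U_j)=1$. Hence $\mathbb E|v_j|=a\sum_{i\preceq l\prec j}\mathbb E|v_l|+O(\omega^{-1})$, and by induction
$$\sum_{j\succeq i}\mathbb E|v_j|=(1+a)^{|\{j:\,j\succ i\}|}+O(\omega^{-1}).$$
Both sides of (5) are continuous in $(z^{\preceq i},z_i')$, so (5) holds everywhere. Dividing by $|z_i-z_i'|$, letting $z_i'\to z_i$ and using Fatou's lemma gives $D_{ij}\ge\mathbb E|v_j|$. Taking $\omega$ large completes the proof. ∎

## Appendix B. Auxiliary Lemmata

**Lemma 12 (Expanding partitions).** *Let $n=64$ and $N\in\mathbb N$. There are $n$ partitions of $[d]$, each with at most $N$ blocks, such that every $X\subseteq[d]$ with $|X|\le10^{-5}N^2/d$ meets at least $(n-2)|X|$ blocks in total. Blocks of different partitions are counted separately.*

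*Proof.* Give each site an independent uniform label in $[N]$ for each partition. Let $|X|=x\ge1$, and expose its $nx$ labels one at a time. Each repeats an earlier label of the same partition with conditional probability at most $x/N$. If $X$ violates the assertion, there are at least $2x$ repeats. The probability that this happens for some $X$ of size $x$ is at most
$$\binom dx\binom{nx}{2x}\Big(\frac xN\Big)^{2x}\le\Big(\frac{e^3n^2\,d\,x}{4N^2}\Big)^x\le4^{-x},$$
because $e^3n^2<10^5$. The sum over $x\ge1$ is less than one. ∎

**Lemma 13 (Routing within a block).** *Let $V$ be a nonempty block, and suppose $\mathcal C$ contains all sets of at least two sites obtained from an interval of $V$ by deleting at most $2k-1$ sites. For every order $\prec$ there is a nonnegative matrix $P$ on $V\times V$ such that*

1. *$P_{ij}>0$ only if $i\to j$;*
2. *every row sums to one, except for the row of the last site of $V$, which is zero;*
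3. *every column sums to at most $1+1/k$.*

*Proof.* We partition $V$ into *groups*, arranged in a tree in which each group has at most two children. The recursion acts on pairs $(I,H)$, where $I$ is an interval and $H$ consists of its $|H|\le k$ latest sites under $\prec$. Start with $(V,\emptyset)$.

If $I=H$, stop. Otherwise, form a group $G$ from the $k$ latest sites of $I\setminus H$, or all of them if there are fewer. Since $|H\cup G|\le2k$, we can cut $I$ into two possibly empty intervals $I_1,I_2$, each containing at most $k$ sites of $H\cup G$. Continue with the pairs $(I_s,\,I_s\cap(H\cup G))$ for $s=1,2$. The groups formed from these two pairs, if any, are the children of $G$.

Every site enters exactly one group. A group with a child has exactly $k$ sites, and the sites of its children lie in $I$ and precede all of its own sites.

If $j\in G$, at most $2k-1$ sites of $I$ are later than $j$. Deleting them shows that
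$$i\to j\qquad\text{for all }j\in G\text{ and all }i\in I\text{ with }i\prec j. \tag{14}$$

Define $P$ as follows. A site that is not the last of its group sends mass one to the next site of that group under $\prec$. The last site of a non-root group sends mass $\frac12$ to the earliest site of the parent group, and a further $\frac1{2k}$ to each of the $k$ sites of the parent group. The last site of the root group sends nothing.

Property 1 follows from (14), and property 2 holds by construction. For property 3, a site receives mass one from its predecessor in its group or, if it has none, at most $2\cdot\frac12$ from the children. In addition, it receives at most $2\cdot\frac1{2k}$. ∎

**Lemma 14 (Step-by-step optimal coupling).** *Let $\mu$ be $K$-stable and fix an order. Put $A_{lj}=a_{lj}^{\{s:\,s\prec j\}}$ for $l\prec j$ and $A_{lj}=0$ otherwise, and let $R=(\mathrm{Id}-A)^{-1}$. Any sequential branching at $i$ that uses a $\rho$-optimal coupling at every site after $i$ satisfies*
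$$\mathbb E\big[\rho(Z_j,Z_j')\mid Z^{\preceq i},Z_i'\big]\le R_{ij}\,\rho(Z_i,Z_i').$$

*Proof.* Change the prefix one site at a time. Definition 3 and the triangle inequality for the Wasserstein distance $W_1$ give
$$W_1\big(\mu(dz_j\mid z^{\prec j}),\,\mu(dz_j\mid z'^{\prec j})\big)\le\sum_{l\prec j}A_{lj}\,\rho(z_l,z_l').$$
Let $y_j$ be the conditional expectation in the statement. Then $y_j=0$ for $j\prec i$, $y_i=\rho(Z_i,Z_i')$, and $y_j\le\sum_{l\prec j}y_lA_{lj}$ for $j\succ i$. The claim follows by induction from $R=\mathrm{Id}+RA$. ∎
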